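# Sharp Risk Bounds for the Kernel Bayes Point Machine

Claude

*Autonomous unpublished manuscript*

## Abstract

The *centre-of-mass interpolator* is the posterior mean of a Gaussian process classifier with zero–one likelihood. Bernstein, Farhang and Yue bounded its risk by roughly $\mathrm e\log(1/P_Y)/n$, where $P_Y$ is the prior probability of the $n$ training labels. This paper replaces $\log(1/P_Y)$ by $r\cdot\min(r,1/\gamma)$, where $r$ is the interpolator's RKHS-norm and $\gamma$ is the margin of the sample. The new complexity is dimension-free, is at most twice the old one, and can be smaller by an arbitrary factor. It yields a risk bound of order $\sqrt{\log(n\gamma^2)}/(n\gamma^2)$, where the best earlier margin bound carries a full logarithm. A matching lower bound shows that the square root is necessary, while ordinary kernel interpolation is shown to pay the full logarithm.

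## 1 Introduction

Among the many classifiers that fit a training set, the one at their centre-of-mass is a natural choice. This *Bayes point* was proposed as a rival to the support vector machine (SVM) (Herbrich et al., 2001). The worst-case risk of the SVM at a given margin is now known up to a constant (Hanneke & Kontorovich, 2021). This paper proves a data-dependent risk bound that settles the same question for the Bayes point of a Gaussian process (GP).

### 1.1 Two Kernel Interpolators

Draw $n$ examples $(X,Y)$ iid from a distribution $\mathcal D$ on $\mathcal X\times\{\pm1\}$, and fix a kernel $k$ with Gram matrix $K_{XX}$. For targets $\Upsilon\in\mathbb R^n$, the interpolator of least norm in the reproducing kernel Hilbert space (RKHS) is
$$f_\Upsilon(x)=K_{xX}K_{XX}^{-1}\Upsilon .$$
Under the GP prior $\Upsilon\sim\mathcal N(0,K_{XX})$, define
$$P_Y:=\mathbb P[\operatorname{sign}\Upsilon=Y],\qquad L:=\log(1/P_Y),\qquad Y_*:=\mathbb E[\Upsilon\mid\operatorname{sign}\Upsilon=Y].$$
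The probability $P_Y$ is the **evidence**. The **centroidal interpolator** is $f_Y$, and the **centre-of-mass interpolator** is $f_*:=f_{Y_*}$. Their risks $\mathbb P_{\mathcal D}[yf(x)\le0]$ are written $\varepsilon_Y$ and $\varepsilon_*$.

The main theorem of Bernstein et al. (2021) states that, with probability $1-\delta$,
$$\varepsilon_*\le \mathrm e\cdot\Big[1-\exp\Big(-\frac{L+\log(2n/\delta)}{n-1}\Big)\Big].\tag{1}$$
It also bounds $\varepsilon_Y$, with $L$ replaced by the larger quantity
$$\mathcal A=n(\log2-\tfrac12)+|K_{XX}|^{1/n}\big[(\tfrac12-\tfrac1\pi)\operatorname{tr}K_{XX}^{-1}+\tfrac1\pi Y^TK_{XX}^{-1}Y\big].$$
By the AM–GM inequality, $\mathcal A\ge n(\log2-1/\pi)$, so that second bound always exceeds $0.84$. This paper therefore concentrates on (1).

### 1.2 Volume vs. Boundary

Bound (1) charges for the *volume* of the version space. But a training point is only mispredicted by the others if deleting it enlarges that space appreciably, and this depends on the *boundary*. For a Gaussian prior, the divergence theorem assembles the boundary into a single vector: the centre-of-mass.

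This suggests a different complexity measure. Let $r:=\|f_*\|=(Y_*^TK_{XX}^{-1}Y_*)^{1/2}$, and define the **margin**
$$\gamma:=\max_{\|g\|=1}\min_i\frac{y_ig(x_i)}{\sqrt{k(x_i,x_i)}},$$
where norms are RKHS-norms. The **boundary complexity** is
$$\mathcal B:=r\cdot\min(r,1/\gamma).$$

### 1.3 Contributions

On the side of upper bounds, this paper shows that:

- **§3** The leave-one-out errors of a GP classifier are controlled by $\mathcal B$, and $\mathcal B\le\min(2L,\sqrt{2L}/\gamma)$.
- **§4** With probability $1-\delta$, $\varepsilon_*\le[7\mathcal B+34\log(1/\delta)]/n$. The constant 7 may be brought arbitrarily close to 3 by enlarging the confidence term.

On the side of lower bounds, the paper shows that:

- **§5.1** The resulting margin bound is attained, on a problem where (1) has the wrong order.
- **§5.2** The centroidal interpolator has a strictly worse worst-case rate.
- **§5.3** For the Gaussian kernel, (1) can be vacuous while the new bound is $O(1/n)$.

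For $k(x,x)\le1$, $\|f_Y\|^2\le b$ and fixed confidence, with $b$ and $n/b$ large, the worst-case risks are then:

| Classifier | Order of risk | Source |
|---|---|---|
| SVM | $b/n$ | Hanneke & Kontorovich (2021) |
| $f_*$ | $(b/n)\sqrt{\log(n/b)}$ | upper and lower: this paper |
| $f_Y$ | $(b/n)\log(n/b)$ | upper: Larsen & Schalburg (2025); lower: this paper |

## 2 Related Work

**Bayes point machines.** Gilad-Bachrach et al. (2004) and Bernstein et al. (2021) compared the Bayes point to its ensemble using Grünbaum-type inequalities. That step is reused here. Opper & Winther (2000) expanded the GP posterior mean in terms of leave-one-out ("cavity") densities and derived mean-field estimates of the leave-one-out error. Lemma 5 turns the same expansion into a rigorous inequality.

**PAC-Bayes theory.** The $\log(2n)$ in (1) can be removed by known bounds (Catoni, 2007), but this leaves $L$ in place. Catoni also developed localised priors. Priors fitted to part of the sample appear in Ambroladze et al. (2006) and Dziugaite et al. (2021), and several simultaneous posterior draws in Lacasse et al. (2006). Fong & Holmes (2020) related the evidence to scores averaged over held-out sets. Lemma 6 combines these last three ideas. The new work lies in bounding the quantity that results.

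**Margin bounds.** Every halfspace that separates the sample with margin $\gamma\ge n^{-1/2}$ has risk $O\big([\gamma^{-2}\log(\mathrm en\gamma^2)+\log(\mathrm e/\delta)]/n\big)$ (Larsen & Schalburg, 2025). No better bound holds for all such halfspaces (Grønlund et al., 2020). Version space volume gives another route to margin bounds (Herbrich & Graepel, 2002), and through (1) it gives $f_*$ the same leading term.

**Stable compression.** Bousquet et al. (2020) and Hanneke & Kontorovich (2021) removed logarithms from SVM bounds by exploiting that most points can be deleted without changing the classifier. Lemma 7 is inspired by this argument, although the Bayes point may depend on every example.

## 3 Geometry of the Bayes Point

This section is deterministic. It first bounds how far the centre-of-mass moves when points are deleted, and then bounds how much the version space grows.

Write $k(x,x')=\langle\phi(x),\phi(x')\rangle$ for a measurable map $\phi:\mathcal X\to\ell^2\setminus\{0\}$. The **prior** $P$ draws iid standard normal weights $w$ and sets $f(x;w)=\langle w,\phi(x)\rangle$. Let $a_i:=y_i\phi(x_i)/\|\phi(x_i)\|$. For $J\subseteq[n]$, define the **version space**, its mass, its **posterior** and its **centre-of-mass**:
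$$V_J:=\{w:\langle a_i,w\rangle>0\ \ \forall i\in J\},\quad Z_J:=P(V_J),\quad Q_J:=P(\cdot\mid V_J),\quad \bar w_J:=\mathbb E_{Q_J}w.$$
The subscript is dropped when $J=[n]$, so $Z=P_Y$.

Conditioning only affects the projection of $w$ onto the finite-dimensional space $E:=\operatorname{span}(a_1,\dots,a_n)$. Hence $\bar w_J\in E$, $f_*=\langle\bar w,\phi(\cdot)\rangle$ and $r=\|\bar w\|$. These formulas also define $f_*$ and $r$ when $K_{XX}$ is singular. All statements concern samples with $P_Y>0$, which is automatic when $K_{XX}$ is invertible. Fix a unit vector $u\in E$ with $\langle a_i,u\rangle\ge\gamma>0$ for all $i$.

The standard normal distribution function is $\Phi$. The paper makes repeated use of Prékopa's (1973) theorem that marginals of log-concave functions are log-concave. It also uses the following classical fact (Grünbaum, 1960; Caplin & Nalebuff, 1991).

**Lemma 1 (Grünbaum's inequality).** *If a real random variable $z$ has a log-concave density and $\mathbb Ez\le0$, then $\mathbb P[z\le0]\ge1/\mathrm e$.*

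### 3.1 The Centre-of-Mass is Stable

The next two lemmas use standard Gaussian arguments. Proofs are included to fix the constants.

**Lemma 2 (Stability).** *For all $J\subseteq[n]$ and $v\in\ell^2$,*
$$\|\bar w-\bar w_J\|^2\le2\log(Z_J/Z),\qquad \operatorname{Var}_{Q_J}\langle v,w\rangle\le\|v\|^2 .$$

*Proof.* Let $M(v):=\log\mathbb E_{Q_J}\mathrm e^{\langle v,w\rangle}$. Completing the square gives $M(v)-\frac12\|v\|^2=\log[P(V_J-v)/Z_J]$, which is concave by Prékopa's theorem. It lies below its tangent at zero, so
$$M(v)\le\langle v,\bar w_J\rangle+\tfrac12\|v\|^2 .$$
Expanding to second order gives the variance bound. Restricting the expectation to $V$ and applying Jensen's inequality gives $M(v)\ge\log(Z/Z_J)+\langle v,\bar w\rangle$. Now take $v=\bar w-\bar w_J$. ∎

**Lemma 3 (Norm, evidence and margin).** *For every $b\ge\gamma^{-2}$,*
$$\tfrac12r^2\le L\le b\,[1+\log(1+n/b)].$$

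*Proof.* The first inequality is Lemma 2 with $J=\emptyset$. For the second, put $t:=\sqrt{2\log(1+n/b)}$ and $S:=\{w:|\langle a_i,w\rangle|<t\ \forall i\}$. By Šidák's (1967) inequality, the Gaussian measure of an intersection of symmetric slabs is at least the product of their measures. So
$$P(S)\ge(1-\mathrm e^{-t^2/2})^n=(1+b/n)^{-n}\ge\mathrm e^{-b}.$$
For $v:=t\sqrt b\,u$, the set $S+v$ lies in $V$. Since $S$ is symmetric,
$$P_Y\ge P(S+v)=\mathrm e^{-\|v\|^2/2}\,\mathbb E_P\big[\mathbb I_S\cosh\langle v,w\rangle\big]\ge(1+n/b)^{-b}\,\mathrm e^{-b}.\qquad∎$$

### 3.2 A Leave-One-Out Lemma

The first step is one-dimensional. It shows that a cut can only remove much mass if it leaves a high density at the boundary. The fourth power anticipates the four posterior draws used in Section 4, which give a smaller leading constant than a single draw.

**Lemma 4 (One cut).** *Let $z$ have density $g(t)=h(t)\mathrm e^{-t^2/2}$ with $h$ log-concave, and suppose $p:=\mathbb P[z>0]\in(0,1)$. Put $\alpha:=g(0)/p$ and $\mu:=\mathbb E[z\mid z>0]$. Then*
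$$1-p^4\le\sqrt{2\pi}\cdot\alpha\cdot\min(1,\mu).$$

*Proof.* Write $q:=1-p$. Zero is interior to the support, so $g$ is positive and continuous there.

First, let $\theta$ be a supergradient of $\log h$ at zero. Then $g(t)\le g(0)\Phi'(t-\theta)/\Phi'(\theta)$, and integrating over each half-line gives
$$q\le g(0)\frac{\Phi(-\theta)}{\Phi'(\theta)},\qquad p\le g(0)\frac{\Phi(\theta)}{\Phi'(\theta)}.$$
Adding reciprocals yields $pq\le g(0)\Phi(\theta)\Phi(-\theta)/\Phi'(\theta)$.

The quantity $4\Phi(\theta)\Phi(-\theta)$ is the planar Gaussian mass outside the square $[-|\theta|,|\theta|]^2$. This is at most the mass $\mathrm e^{-\theta^2/2}$ outside the inscribed disc. Hence $4pq\le\sqrt{2\pi}\,g(0)$, and
$$1-p^4\le4q\le\sqrt{2\pi}\,\alpha .$$

Second, the distribution function $G$ of $z$ is log-concave, so $G(t)\le q\mathrm e^{\lambda t}$ with $\lambda:=g(0)/q$. Therefore
$$p\mu=\int_0^\infty(1-G(t))\,\mathrm dt\ge\int_0^{\log(1/q)/\lambda}(1-q\mathrm e^{\lambda t})\,\mathrm dt=\frac{\log(1/q)-p}{\lambda}.$$
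Expanding the logarithm gives $\alpha\mu\ge q\,T$, where $T:=\sum_{j\ge0}p^j/(j+2)$.

As $\frac52<\sqrt{2\pi}$, it remains to show that $1+p+p^2+p^3\le\frac52T$. Bernoulli's inequality gives $\frac1{j+6}\ge\frac16(\frac67)^j$, so
$$T\ge\frac12+\frac p3+\frac{p^2}4+\frac{p^3}5+\frac{7p^4}{6(7-6p)}.$$
Consequently,
$$\begin{aligned}24(7-6p)\big[\tfrac52T-1-p-p^2-p^3\big]&\ge142p^4-30p^3-39p^2-64p+42\\&=(11p^2-p-4)^2+(4p^2-p-1)^2+5p^4+(55p^2-74p+25).\end{aligned}$$
The last quadratic has discriminant $-24$, so the sum is positive. ∎

The divergence theorem now adds up the cuts. Define $\beta(s):=s\cdot\min(s,1/\gamma)$, so that $\mathcal B=\beta(r)$.

**Lemma 5 (Leave-one-out).** *For every $J\subseteq[n]$,*
$$\Lambda_J:=\sum_{i\in J}\Big[1-\big(Z_J/Z_{J\setminus i}\big)^4\Big]\le\sqrt{2\pi}\cdot\beta(\|\bar w_J\|).$$

*Proof.* Work in $E$, with standard Gaussian density $\psi$. Choose a minimal $I\subseteq J$ with $V_I=V_J$. Indices outside $I$ contribute nothing to $\Lambda_J$. The facets of the cone $V_J$ are $F_i:=\overline{V_J}\cap a_i^\perp$ for $i\in I$, with inward unit normals $a_i$. Since $w\psi(w)=-\nabla\psi(w)$, the divergence theorem gives
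$$\bar w_J=\sum_{i\in I}\alpha_ia_i,\qquad\alpha_i:=\frac1{Z_J}\int_{F_i}\psi\ \ge0.\tag{2}$$
Put $\mu_i:=\langle a_i,\bar w_J\rangle>0$. Taking inner products of (2) with $\bar w_J$ and with $u$ gives
$$\sum_{i\in I}\alpha_i\mu_i=\|\bar w_J\|^2,\qquad\sum_{i\in I}\alpha_i\le\|\bar w_J\|/\gamma.\tag{3}$$

Now fix $i\in I$ with $p_i:=Z_J/Z_{J\setminus i}<1$. Under $Q_{J\setminus i}$, the variable $z=\langle a_i,w\rangle$ has density
$$g(t)=\frac1{Z_{J\setminus i}}\int_{V_{J\setminus i}\cap\{\langle a_i,w\rangle=t\}}\psi .$$
By Prékopa's theorem, $g(t)\mathrm e^{t^2/2}$ is log-concave. Also $\mathbb P[z>0]=p_i$ and $\mathbb E[z\mid z>0]=\mu_i$.

No $j\in J\setminus i$ has $a_j=a_i$, since $p_i<1$. None has $a_j=-a_i$, since $Z_J>0$. So the slice at $t=0$ equals $F_i$ up to a null set, and $g(0)/p_i=\alpha_i$. Lemma 4 gives $1-p_i^4\le\sqrt{2\pi}\,\alpha_i\min(1,\mu_i)$. Summing over $i$ and applying (3) finishes the proof. ∎

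## 4 Hold-Out PAC-Bayes

A leave-one-out bound by itself controls only the expected risk. This section obtains a high-probability bound by leaving out a constant fraction of the sample.

Let $q(x,y):=Q[yf(x;w)\le0]$. The **union error** of $\nu$ independent posterior draws is the chance that at least one of them errs:
$$\varepsilon^{(\nu)}:=\mathbb E_{(x,y)\sim\mathcal D}\big[1-(1-q(x,y))^\nu\big].$$
The **held-out evidence** is
$$R^{(\nu)}_m:=\binom nm^{-1}\sum_{|J|=n-m}(Z/Z_J)^\nu .$$

**Lemma 6 (Hold-out PAC-Bayes).** *Fix integers $\nu\ge1$ and $1\le m\le n$. With probability at least $1-\delta$, if $P_Y>0$ then*
$$(1-\varepsilon^{(\nu)})^m\ge\delta\cdot R^{(\nu)}_m .$$

*Proof.* For $\mathbf w=(w^1,\dots,w^\nu)$, let $s(\mathbf w)$ be the probability that all $\nu$ classifiers are correct on a fresh example. For fixed $J$ of size $n-m$, define
$$\xi_J:=Z_J^{-\nu}\int_{V^\nu}s(\mathbf w)^{-m}\,\mathrm dP^\nu(\mathbf w),$$
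with $\xi_J:=0$ if $Z_J=0$. Given the examples in $J$, a tuple $\mathbf w\in V_J^\nu$ lies in $V^\nu$ with probability $s(\mathbf w)^m$. So $\mathbb E\xi_J\le1$ by Tonelli's theorem.

When $Z>0$, Jensen's inequality gives
$$\xi_J=(Z/Z_J)^\nu\,\mathbb E_{Q^\nu}[s^{-m}]\ge(Z/Z_J)^\nu(1-\varepsilon^{(\nu)})^{-m}.$$
Apply Markov's inequality to the average of $\xi_J$ over $J$. ∎

The plan is to bound $R_m^{(4)}$ by applying Lemma 5 once per deletion. The obstacle is that Lemma 5 involves $\|\bar w_J\|$, which may far exceed the observed norm $r$. But by Lemma 2 this requires $Z/Z_J$ to be small, and such sets $J$ carry little weight in $R_m^{(4)}$.

**Lemma 7 (Leave-many-out).** *Let $\eta>0$, $C:=3(1+\eta)^2+\eta^2$ and $m:=\lceil\eta^2n/C\rceil$. If $C\mathcal B<n$, then*
$$R^{(4)}_m\ge(1-\tau)^m,\qquad\text{where }\tau:=0.84\,C\mathcal B/n .$$

*Proof.* Write $R_j:=R_j^{(4)}$. The bound $R_j\ge(1-\tau)^j$ is proved by induction, starting from $R_0=1$. Suppose it holds for some $j<m$, so that $j<\eta^2n/C$. Since $\tau<0.84$, convexity gives $-\log(1-\tau)\le2.2\tau$. Hence
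$$\log(1/R_j)\le2.2\,j\tau\le2\eta^2\mathcal B .$$

Let $\pi_j$ be uniform on sets of size $n-j$. Put $\ell_J:=\log(Z_J/Z)$, and define a tilted distribution $\kappa(J):=\pi_j(J)\,\mathrm e^{-4\ell_J}/R_j$. Deleting a uniform element from $J\sim\pi_j$ gives a draw from $\pi_{j+1}$, so
$$R_{j+1}=R_j\Big(1-\frac{\mathbb E_\kappa\Lambda_J}{n-j}\Big).\tag{4}$$
Moreover $0\le\mathrm{KL}(\kappa\|\pi_j)=\log(1/R_j)-4\,\mathbb E_\kappa\ell_J$, so $\mathbb E_\kappa[2\ell_J]\le\eta^2\mathcal B$.

The function $\sqrt{\beta(s)}=\min(s,\sqrt{s/\gamma})$ is 1-Lipschitz. By Lemma 2,
$$\sqrt{\beta(\|\bar w_J\|)}\le\sqrt{\mathcal B}+\sqrt{2\ell_J}.$$
Lemma 5 and Minkowski's inequality now give $\mathbb E_\kappa\Lambda_J\le\sqrt{2\pi}(1+\eta)^2\mathcal B$. Finally $n-j>3(1+\eta)^2n/C$, so
$$\frac{\mathbb E_\kappa\Lambda_J}{n-j}\le\frac{\sqrt{2\pi}}3\cdot\frac{C\mathcal B}n\le\tau .$$
Substituting into (4) completes the induction. ∎

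Lemmas 1, 6 and 7 combine into the paper's main result.

> **Theorem 1 (Boundary PAC-Bayes).** *Fix a kernel as in Section 3, a distribution $\mathcal D$, and parameters $\eta>0$ and $\delta\in(0,1)$. With probability at least $1-\delta$ over $n$ iid examples, if $P_Y>0$ then*
> $$\varepsilon_*\le\frac{3+6\eta+4\eta^2}{n}\Big[\mathcal B+\frac{6\log(1/\delta)}{5\eta^2}\Big].$$
> *In particular, $\eta=\frac12$ gives, simultaneously for all $b\ge\gamma^{-2}$,*
> $$\varepsilon_*\le\frac{7\mathcal B+34\log(1/\delta)}n\le\frac{7b\sqrt{2+2\log(1+n/b)}+34\log(1/\delta)}n.\tag{5}$$

*Proof.* Under $Q$, the variable $yf(x;w)$ has a log-concave density with mean $yf_*(x)$. So by Lemma 1, $q(x,y)\ge1/\mathrm e$ wherever $f_*$ errs. Since $1-(1-1/\mathrm e)^4>0.84$, it follows that $\varepsilon_*\le\varepsilon^{(4)}/0.84$.

Take $C$, $m$ and $\tau$ from Lemma 7, noting that $C=3+6\eta+4\eta^2$ and that $m$ does not depend on the sample. If $C\mathcal B\ge n$, the bound is trivial. Otherwise, on the event of Lemma 6,
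$$\varepsilon^{(4)}\le1-(1-\tau)\,\delta^{1/m}\le\tau+\frac{\log(1/\delta)}m\le\frac Cn\Big[0.84\,\mathcal B+\frac{\log(1/\delta)}{\eta^2}\Big].$$
Divide by $0.84$ and use $1/0.84<6/5$. The last inequality in (5) follows from $\mathcal B\le r\sqrt b$ and Lemma 3. ∎

The theorem invites four remarks.

First, $\mathcal B\le2L$, so the theorem recovers (1) up to a constant factor. When $\mathcal B$ is comparable to $L$, the constants can favour (1), but one need not choose in advance. Lemma 6 with $\nu=1$ and $m=n$, together with Lemma 1, gives the routine sharpening
$$\varepsilon_*\le\mathrm e\cdot\Big[1-\exp\Big(-\frac{L+\log(1/\delta)}n\Big)\Big].$$
Applying this and Theorem 1 at confidence $\delta/2$ each, their minimum is strictly below (1) on every sample.

Second, if $k(x,x)\le1$ then $f_Y$ witnesses $\gamma^{-2}\le Y^TK_{XX}^{-1}Y$. So (5) holds with the closed-form choice $b=Y^TK_{XX}^{-1}Y$. Likewise $\mathcal B\le\|f_*\|\cdot\|f_Y\|$.

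Third, the same bounds hold for the GP's Gibbs classifier and for its majority vote. Their errors are at most $\varepsilon^{(4)}$ and $\frac{16}{15}\varepsilon^{(4)}$ respectively.

Fourth, the leading constant 3 is within a factor of two of optimal. Take orthonormal features on $N\gg n^2$ equally likely inputs. With high probability $\mathcal B=2n/\pi$, while $f_*$ vanishes, and so errs, on every unseen input. Hence no constant below $\pi/2$ is possible.

## 5 Testing the Bounds

This section tests the theory on three problems that can be analysed by hand. In Theorems 2 and 3, $b\ge100$ and $t:=n/b\ge1000$ are arbitrary. Vectors $e$ with distinct subscripts are orthonormal.

### 5.1 The Square Root is Necessary

In the first problem, a common class pushes the centre-of-mass onto the wrong side of a rare class.

> **Theorem 2 (Centre-of-mass lower bound).** *There are a kernel with $k(x,x)\le1$ and a distribution such that, with probability at least $0.9$,*
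> $$\gamma^{-2}\le\|f_Y\|^2\le6b,\qquad\varepsilon_*\ge\frac{\sqrt{\log t}}{3t},\qquad L\ge\frac b2\log t .$$

*Proof.* Put $s:=\sqrt{\log t}$, $N:=100n^2$ and $c:=(1+2/b)^{-1/2}$. An input is a pair $(y,j)$ with label $y$. The index $j$ is uniform on $[N]$, and independently $y=-1$ with probability $s/(2t)$. The features are
$$\phi(+1,j)=c\Big(\frac{e_1}{\sqrt b}+e_{+,j}\Big),\qquad\phi(-1,j)=c\Big(\frac{e_1-e_2}{\sqrt b}+e_{-,j}\Big).$$
The weight vector $\sqrt b\,(e_1+2e_2)/c$ interpolates every label and has squared norm $5b+10\le6b$. This proves the first claim.

Let $n_\pm$ count the two classes. The binomial $n_-$ has mean $sb/2>100$, so by Chebyshev's inequality $n_-\le sb$ with probability at least $0.99$. The inputs are distinct with probability at least $0.99$. Assume both events, so that $n_+\ge n/2$.

Set $U:=w_1/\sqrt b$ and $W:=(w_2-w_1)/\sqrt b$. Integrating out the other weights, the posterior density of $(U,W)$ is proportional to
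$$\exp\big(-\tfrac b2[U^2+(U+W)^2]\big)\,\Phi(U)^{n_+}\,\Phi(W)^{n_-}.$$
The gradient of its logarithm has mean zero. Writing $\bar U,\bar W$ for the posterior means and $\lambda:=\Phi'/\Phi$, this says
$$b(2\bar U+\bar W)=n_+\mathbb E_Q\lambda(U),\qquad b(\bar U+\bar W)=n_-\mathbb E_Q\lambda(W).\tag{6}$$
The function $\lambda$ is decreasing, convex and 1-Lipschitz (Sampford, 1953), with $\lambda(0)<0.8$. By Jensen's inequality and the first identity in (6),
$$\bar U\le s\quad\Longrightarrow\quad2\bar U+\bar W\ge\tfrac t2\,\Phi'(s)=\sqrt{t/(8\pi)}>2s,\tag{7}$$
where the last step uses $t\ge1000$.

Suppose that $\bar W\ge0$. Lemma 2 gives $\operatorname{Var}_QW\le2/b$, so $\mathbb E_Q\lambda(W)\le\lambda(0)+\sqrt{2/b}<1$. The second identity in (6) then gives $\bar U+\bar W\le s$. Hence $\bar U\le s$ and $2\bar U+\bar W\le2s$, contradicting (7).

So $\bar W<0$. Every unseen negative input receives the prediction $-c\bar W>0$, whence
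$$\varepsilon_*\ge\Big(1-\frac nN\Big)\frac s{2t}\ge\frac s{3t}.$$
Finally, $\bar W<0$ and (7) force $\bar U>s$. Thus $2L\ge r^2\ge b\bar U^2\ge b\log t$. ∎

On this problem, (5) is tight up to a constant at fixed confidence. In contrast, the right-hand side of (1) is at least $(\log t)/t$, with or without its $\log(2n)$ term.

### 5.2 The Centroid Pays a Full Logarithm

The second problem uses coupon collecting, a familiar source of logarithms in learning lower bounds. The task is to make the least-norm interpolator itself err on the missing coupons. Repeated inputs are merged when forming $f_Y$.

> **Theorem 3 (Centroidal lower bound).** *There are a kernel with $k(x,x)\le1$ and a distribution such that, with probability at least $0.9$,*
> $$\|f_Y\|^2\le10b,\qquad\varepsilon_Y\ge\frac{\log t}{8t},\qquad\varepsilon_*=0 .$$

*Proof.* Put $N:=\lceil b\sqrt t\rceil\ge31b$ and $c:=(1+1/b)^{-1/2}$. The inputs are $0,1,\dots,N$, with features
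$$\phi(j)=c\Big(\frac{e_0}{\sqrt b}+e_j\Big)\quad(j\ge1),\qquad\phi(0)=\frac1{N-2b}\sum_{j=1}^N\phi(j).$$
All have norm at most one. Every label is $+1$. (Negating some features together with their labels gives an equivalent two-class problem.)

Each $j\ge1$ has probability $p:=1-(b/N)^{1/n}$. Using $x/2\le1-\mathrm e^{-x}\le x$ on $[0,1]$,
$$p\ge\frac{\log t}{4n},\qquad Np\le\frac{2\log(2\sqrt t)}{\sqrt t}<\frac12 .$$
Input $0$ takes the remaining probability.

Let $M$ count the unseen inputs $j\ge1$. Its mean is $b$. Its variance is at most $b$, since $(1-2p)^n\le(1-p)^{2n}$. So with probability at least $1-4/b-2^{-n}>0.9$, input $0$ is seen and $b/2\le M\le3b/2$. On this event the weight vector
$$\frac1c\Big(\sqrt b\,e_0-\frac{2b}M\sum_{j\text{ unseen}}e_j\Big)$$
interpolates the sample. Its squared norm is $(1+1/b)(b+4b^2/M)\le10b$.

Every RKHS function obeys $\sum_{j\ge1}f(j)=(N-2b)f(0)$. So the values of $f_Y$ on the unseen inputs sum to $M-2b<0$. These values are equal, by symmetry and uniqueness of the least-norm interpolator. Thus all are negative, and $\varepsilon_Y=Mp\ge(\log t)/(8t)$.

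Finally, by (2), $\bar w$ is a nonzero, nonnegative combination of training features. All feature inner products are positive, so $f_*>0$ everywhere. ∎

### 5.3 Thin Version Spaces

The gap between $L$ and $\mathcal B$ is not limited to logarithmic factors.

**Proposition 1 (Unbounded gap).** *Let $k(x,x')=\mathrm e^{-(x-x')^2/2}$. Fix distinct nonzero reals $z_1,\dots,z_n$, not all of one sign, and set $x_i=\sigma z_i$ and $y_i=\operatorname{sign}z_i$. As $\sigma\downarrow0$, $L\to\infty$ while $\limsup\mathcal B\le2$.*

*Proof.* The feature map is smooth, with $\|\phi\|=\|\phi'\|=1$. Let $J$ index the two inputs $x_-<0<x_+$ adjacent to zero. In the plane spanned by $\phi(x_\pm)$, the cone $V_J$ is a wedge of vanishing angle about $\phi(x_+)-\phi(x_-)$. So $P_Y\le Z_J\to0$.

Under $Q_J$, the length of the projection of $w$ onto this plane keeps its prior law, which has second moment 2. This has three consequences:

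- $\|\bar w_J\|^2\le2$;
- $\mathbb E_{Q_J}\langle v,w\rangle^2\le2\|v\|^2$ for all $v$;
- for $\Delta:=f(x_+;w)-f(x_-;w)$, the ratio $\Delta/\sigma$ converges in law to a strictly positive variable.

For $i\notin J$, the feature $\phi(x_i)$ equals the affine extrapolation of $\phi(x_\pm)$ plus a vector $v_i$ of norm $O(\sigma^2)$. So on $V_J$,
$$y_if(x_i;w)\ge c_i\Delta-|\langle v_i,w\rangle|,$$
where $c_i>0$ does not depend on $\sigma$. Hence $Z/Z_J=Q_J(V)\to1$, and Lemma 2 gives $\mathcal B\le r^2\le2+o(1)$. ∎

Consider, for instance, threshold labels on inputs uniform in $[-\sigma,\sigma]$, with both classes sampled. As $\sigma\downarrow0$, bound (1) tends to $\mathrm e$, and margin bounds become vacuous too. Theorem 1 gives at most $[14+34\log(1/\delta)]/n+o(1)$.

## 6 Discussion and Future Work

The results lead to two suggestions.

### Suggestion #1: Measure the Bayes Point

Once $Y_*$ is known, $r^2=Y_*^TK_{XX}^{-1}Y_*$ certifies the risk of $f_*$ without any orthant probability being computed. This makes $\mathcal B$ a candidate criterion for kernel selection. No experiments were run for this paper, so how $\mathcal B$ compares with $L$ on real data remains to be measured.

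### Suggestion #2: Chase the Constants

Theorems 1 and 2 settle the order of the worst-case risk, but two constants remain open. The best coefficient of $\mathcal B/n$ lies between $\pi/2$ and 3. This paper also does not decide whether the coefficient $\mathrm e$ of $L/n$ can be lowered for all problems at once.

## 7 Conclusion

This paper has bounded the risk of the kernel Bayes point by a quantity read from the boundary of version space. The bound holds in any dimension and can be arbitrarily smaller than bounds based on the evidence. It places the worst-case risk of the centre-of-mass interpolator strictly between those of the SVM and of ordinary kernel interpolation, separated from each by the square root of a logarithm.

## References

- Ambroladze, A., Parrado-Hernández, E. and Shawe-Taylor, J. Tighter PAC-Bayes bounds. *NeurIPS*, 2006.
- Bernstein, J., Farhang, A. and Yue, Y. Kernel interpolation as a Bayes point machine. arXiv:2110.04274, 2021.
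- Bousquet, O., Hanneke, S., Moran, S. and Zhivotovskiy, N. Proper learning, Helly number, and an optimal SVM bound. *COLT*, 2020.
- Caplin, A. and Nalebuff, B. Aggregation and social choice: a mean voter theorem. *Econometrica*, 1991.
- Catoni, O. *PAC-Bayesian Supervised Classification*. IMS, 2007.
- Dziugaite, G. K., Hsu, K., Gharbieh, W., Arpino, G. and Roy, D. M. On the role of data in PAC-Bayes bounds. *AISTATS*, 2021.
- Fong, E. and Holmes, C. On the marginal likelihood and cross-validation. *Biometrika*, 2020.
- Gilad-Bachrach, R., Navot, A. and Tishby, N. Bayes and Tukey meet at the center point. *COLT*, 2004.
- Grønlund, A., Kamma, L. and Larsen, K. G. Near-tight margin-based generalization bounds for support vector machines. *ICML*, 2020.
- Grünbaum, B. Partitions of mass-distributions and of convex bodies by hyperplanes. *Pacific J. Math.*, 1960.
- Hanneke, S. and Kontorovich, A. Stable sample compression schemes: new applications and an optimal SVM margin bound. *ALT*, 2021.
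- Herbrich, R. and Graepel, T. A PAC-Bayesian margin bound for linear classifiers. *IEEE Trans. Inf. Theory*, 2002.
- Herbrich, R., Graepel, T. and Campbell, C. Bayes point machines. *JMLR*, 2001.
- Lacasse, A., Laviolette, F., Marchand, M., Germain, P. and Usunier, N. PAC-Bayes bounds for the risk of the majority vote and the variance of the Gibbs classifier. *NeurIPS*, 2006.
- Larsen, K. G. and Schalburg, N. Tight generalization bounds for large-margin halfspaces. arXiv:2502.13692, 2025.
- Opper, M. and Winther, O. Gaussian processes for classification: mean-field algorithms. *Neural Computation*, 2000.
- Prékopa, A. On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)*, 1973.
- Sampford, M. R. Some inequalities on Mill's ratio and related functions. *Ann. Math. Statist.*, 1953.
- Šidák, Z. Rectangular confidence regions for the means of multivariate normal distributions. *JASA*, 1967.
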